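\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sU}{\mathscr U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\boldsymbol\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
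\newcommand{\wh}{\widehat}

\title{A short proof of the turnpike property of linear-quadratic mean field control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear-quadratic mean field control problems with constant coefficients, positive definite weights and stabilizable dynamics. Bayraktar and Jian proved that, away from the ends of the time interval, the finite-horizon optimal pair is exponentially close in mean square to the ergodic one. We give a short proof under the same hypotheses. It rests on two facts: the finite-horizon optimal feedback is exponentially stabilizing, uniformly in the horizon, and the Hamiltonian is constant along optimal trajectories. No result on the solvability or convergence of Riccati equations is assumed.
\end{abstract}

\section{Introduction}

\subsection{The finite-horizon problem}

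Let $W$ be a scalar standard Brownian motion, and let $\mathbb F=\{\mathcal F_t\}_{t\ges0}$ be its augmented filtration. An $\R^m$-valued control $u$ drives an $\R^n$-valued state $X$, starting from $X(0)=x$, through
\begin{equation}\label{eq:state}
\begin{aligned}
dX(t)={}&\big\{AX(t)+\bar A\,\E[X(t)]+Bu(t)+\bar B\,\E[u(t)]+b\big\}dt\\
&+\big\{CX(t)+\bar C\,\E[X(t)]+Du(t)+\bar D\,\E[u(t)]+\sigma\big\}dW(t).
\end{aligned}
\end{equation}
The cost is $J_T(x;u)=\E\int_0^T f(X(t),\E[X(t)],u(t),\E[u(t)])\,dt$, where
\begin{equation}\label{eq:cost}
\begin{aligned}
f(x,x',u,u')={}&x^\top Qx+2u^\top Sx+u^\top Ru+2q^\top x+2r^\top u\\
&+x'^\top\bar Qx'+2u'^\top\bar Sx'+u'^\top\bar Ru'+2\bar q^\top x'+2\bar r^\top u'.
\end{aligned}
\end{equation}
All coefficients are constant matrices or vectors of matching sizes, and $Q,\bar Q,R,\bar R$ are symmetric. We write $\sU[0,T]$ for the set of progressively measurable controls with $\E\int_0^T|u(t)|^2dt<\infty$. The finite-horizon linear-quadratic (LQ) problem is the following.

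\medskip
{\bf Problem (MFLQ)$^T$.} Given $x\in\R^n$, minimize $J_T(x;u)$ over $u\in\sU[0,T]$.

\subsection{The ergodic problem}

Fix an initial state $\bar x\in\R^n$. As in \cite{BJ}, the admissible class $\sU$ consists of the controls that lie in every $\sU[0,T]$ and have two further properties. First, $\E[|X(t)|^4+|u(t)|^4]<\infty$ for every $t$ and every initial state. Second, when $X(0)=\bar x$, the law of $(X(t),u(t))$ converges in the $2$-Wasserstein distance as $t\to\infty$.

\medskip
{\bf Problem (EC).} Given $\bar x\in\R^n$, find a control in $\sU$ that attains both
$$c=\inf_{u\in\sU}\limsup_{T\to\infty}\frac1TJ_T(\bar x;u)
\quad\text{and}\quad
U(\bar x)=\inf_{u\in\sU}\limsup_{T\to\infty}\big(J_T(\bar x;u)-cT\big).$$

In both problems, controls that agree $dt\otimes d\mathbb P$-almost everywhere are identified. The optimal controls turn out to have continuous versions, and estimates at a given time refer to these.

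\subsection{Turnpike properties}

Exponential turnpike estimates for deterministic problems were proved by Porretta and Zuazua \cite{PZ} and by Tr\'elat and Zuazua \cite{TZ}. Sun, Wang and Yong \cite{SWY} treated stochastic LQ problems, and Sun and Yong \cite{SY} obtained a mean-square estimate for mean field problems. Jian, Jin, Song and Yong \cite{JJSY} related the stochastic turnpike to ergodic control. Bayraktar and Jian \cite[Theorem 4.2]{BJ} then proved that, for positive definite weights and stabilizable dynamics (hypotheses (H1)--(H2) below), the optimal pairs $(X_T,u_T)$ of Problem (MFLQ)$^T$ and $(\bar X,\bar u)$ of Problem (EC) satisfy
\begin{equation}\label{eq:BJ}
\E\big[|X_T(t)-\bar X(t)|^2+|u_T(t)-\bar u(t)|^2\big]\les K\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big),\qquad t\in[0,T].
\end{equation}
The initial states are arbitrary, and $K,\lambda>0$ do not depend on $T$. Related results cover periodic coefficients \cite{SYZ}, regime switching \cite{MWY,MRW}, common noise \cite{BJ2}, graphon interactions \cite{BCJ}, and exploratory problems with indefinite costs \cite{HLWX}.

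The proof of \eqref{eq:BJ} in \cite{BJ} starts from the solvability of the differential and algebraic Riccati equations (see \cite{Y,HLY}). It then imports two theorems on exponential convergence, one for each Riccati matrix \cite{SWY,SY}. The second of these, \cite[Theorem 4.1]{SY}, uses the first, a monotonicity argument, and an analysis of the nonlinear equation for the error. Separate estimates follow for the affine coefficient, the moments of $\bar X$, the mean of $X_T-\bar X$, and its second moment.

\subsection{Main contributions and organization of this paper}

We give a short proof of \eqref{eq:BJ} under (H1)--(H2), with explicit dependence on the initial states; see Theorem \ref{t:turnpike}. The idea is to prove stability of the finite-horizon problem first, before any limit is known to exist. Let $V_\tau$ be the value function when time $\tau$ remains.
\begin{enumerate}
\item The quadratic part of $V_\tau$, plus a small multiple of the squared norm, is a Lyapunov function for the optimal closed loop. Hence optimal trajectories forget their initial state exponentially fast, all the way to the terminal time (Lemma \ref{l:stability}).
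\item The Hamiltonian is conserved, so $\partial_\tau V_\tau(\xi)$ is a fixed quadratic function of the terminal state reached from $\xi$. By the first step, it depends on $\xi$ only through an exponentially small term. Integrating in $\tau$ gives the convergence of all feedback coefficients at once, and constructs the ergodic solution (Lemma \ref{l:limit}).
\end{enumerate}
One more application of the first step gives \eqref{eq:BJ}. The only outside tools are basic facts on ordinary and linear stochastic differential equations, the completeness of the Wasserstein space, and the Lyapunov criterion stated in Subsection \ref{s:solvability}.

The ingredients have precedents. The splitting into mean and centered parts, the Riccati system and the completion of squares are standard \cite{Y,BJ}. Adding an auxiliary function to a finite-horizon value function to obtain a Lyapunov function is a device from model predictive control \cite{GMTT}. Conservation of the Hamiltonian is classical. For deterministic homogeneous LQ problems it is the formula for the derivative of the Riccati solution that underlies Kailath's Chandrasekhar-type algorithms \cite{K}. The time-shift coupling in Theorem \ref{t:ergodic} follows \cite[Lemma 3.4]{BJ}. Our contribution is to combine the two steps above so that they replace the algebraic Riccati theory, both convergence theorems, and the separate estimates.

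Section \ref{s:finite} solves Problem (MFLQ)$^T$ and proves the stability estimate. Section \ref{s:ergodic} solves Problem (EC). Section \ref{s:turnpike} proves the turnpike property.

\section{Finite-horizon LQ mean field control problem}\label{s:finite}

For square-integrable random vectors we write $\ip\xi\eta=\E[\xi^\top\eta]$ and $\|\xi\|^2=\ip\xi\xi$. Deterministic vectors are viewed as constant random vectors. Two matrices $G,G'$ of the same size define the operator
$$[G,G']\,\xi=G(\xi-\E[\xi])+G'\,\E[\xi].$$
Centered and constant vectors are orthogonal, so sums, products, adjoints, inverses and inequalities of such operators are computed in each slot separately. The operator norm is the larger of the two spectral norms. A single matrix $G$ acts as $[G,G]$.

Put $\wh A=A+\bar A$ and $\bA=[A,\wh A]$, and use the same notation for $B,C,D,Q,S,R$. Put $\wh q=q+\bar q$ and $\wh r=r+\bar r$. Then \eqref{eq:state} reads
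\begin{equation}\label{eq:state2}
dX=(\bA X+\bB u+b)\,dt+(\bC X+\bD u+\sigma)\,dW,
\end{equation}
and $J_T(x;u)=\int_0^TF(X,u)\,dt$, where
$$F(\xi,v)=\ell(\xi,v)+2\ip{\wh q}\xi+2\ip{\wh r}v,\qquad
\ell(\xi,v)=\ip{\bQ\xi}\xi+2\ip{\bS\xi}v+\ip{\bR v}v.$$
We allow \eqref{eq:state2} to start at any time $s$ from any $\xi\in L^2(\mathcal F_s;\R^n)$. It is uniquely solvable, since one can first solve the linear ordinary differential equation for the mean. The \emph{homogeneous case} is the one in which $b,\sigma,\wh q,\wh r$ are replaced by zero.

Throughout, $K$ is a positive constant that depends only on the coefficients in \eqref{eq:state}--\eqref{eq:cost} and may change at each occurrence.

\subsection{The Riccati system and the Hamilton--Jacobi equation}

By a \emph{quadratic functional} we mean a map
$$V(\xi)=\ip{\bP\xi}\xi+2\ip p\xi+\kappa,\qquad \bP=[P,\Pi],$$
with $P,\Pi$ symmetric, $p\in\R^n$ and $\kappa\in\R$. Note that $\ip{\bP\xi}\xi=\E[\xi^\top P\xi]+\E[\xi]^\top(\Pi-P)\E[\xi]$. If $dX=\beta\,dt+\gamma\,dW$ with square-integrable data, It\^o's formula therefore gives, for almost every $t$,
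\begin{equation}\label{eq:ito}
\frac d{dt}V(X)=2\ip{\bP X+p}\beta+\ip{P\gamma}\gamma .
\end{equation}
Along \eqref{eq:state2} this derivative equals $\cL V(X,u)$, where
$$\cL V(\xi,v)=2\ip{\bP\xi+p}{\bA\xi+\bB v+b}+\ip{P(\bC\xi+\bD v+\sigma)}{\bC\xi+\bD v+\sigma}.$$
The expression $\cL V$ is linear in $V$ and does not involve $\kappa$.

Whenever $\cR:=\bR+\bD^*P\bD$ is positive definite, set $\|v\|_\cR^2=\ip{\cR v}v$ and
\begin{equation}\label{eq:feedback}
\begin{gathered}
\bT=-\cR^{-1}(\bB^*\bP+\bD^*P\bC+\bS),\qquad
\theta=-\cR^{-1}(\bB^*p+\bD^*P\sigma+\wh r),\\
\alpha(\xi)=\bT\xi+\theta .
\end{gathered}
\end{equation}
Let the coefficients of $V$ depend on the remaining time $\tau$, shown as a subscript, and write a dot for $\partial_\tau$. The Riccati system is
\begin{align}
\dot\bP&=\bP\bA+\bA^*\bP+\bC^*P\bC+\bQ-\bT^*\cR\bT,\label{eq:P}\\
\dot p&=\bA^*p+\bP b+\bC^*P\sigma+\wh q-\bT^*\cR\theta,\label{eq:p}\\
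\dot\kappa&=2\ip pb+\ip{P\sigma}\sigma-\ip{\cR\theta}\theta,\label{eq:k}
\end{align}
started from $V_0=0$. The terms of $F+\cL V$ that contain $v$ add up to $\|v-\alpha(\xi)\|_\cR^2-\|\alpha(\xi)\|_\cR^2$. Collecting the other terms shows that \eqref{eq:P}--\eqref{eq:k} is the Hamilton--Jacobi equation in the form
\begin{equation}\label{eq:HJ}
F(\xi,v)+\cL V_\tau(\xi,v)=\dot V_\tau(\xi)+\|v-\alpha_\tau(\xi)\|_{\cR_\tau}^2
\qquad\text{for all }\xi,v .
\end{equation}
Thus $\dot V_\tau$ is the minimized Hamiltonian. Passing to the homogeneous case leaves $\bP,\cR,\bT$ unchanged, replaces $F$ by $\ell$, and makes $p,\theta,\kappa$ vanish.

\subsection{Solvability and stability of Problem (MFLQ)$^T$}\label{s:solvability}

The hypotheses are those of \cite{BJ}.

\medskip
{\bf (H1)} \textit{The matrices $R$, $\wh R$, $Q-S^\top R^{-1}S$ and $\wh Q-\wh S^\top\wh R^{-1}\wh S$ are positive definite.}

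\medskip
{\bf (H2)} \textit{There are $\Gamma,\wh\Gamma\in\R^{m\times n}$ such that $\wh A+\wh B\wh\Gamma$ is Hurwitz and the equation $dX=(A+B\Gamma)X\,dt+(C+D\Gamma)X\,dW$ is $L^2$-stable, meaning that $\E\int_0^\infty|X(t)|^2dt<\infty$ for every $X(0)\in\R^n$.}

\medskip
By (H1), there is $\delta>0$ such that $\bR\ges\delta I$ and $\ell(\xi,v)\ges\delta\|\xi\|^2$. We use (H2) once, through the Lyapunov criterion \cite[Chapter 3]{SYbook}: \textit{if $dX=A_1X\,dt+C_1X\,dW$ is $L^2$-stable, then $NA_1+A_1^\top N+C_1^\top NC_1<0$ for some positive definite $N$.} The case $C_1=0$ covers Hurwitz matrices.

\begin{lemma}\label{l:finite}
Assume {\rm(H1)--(H2)}. The system \eqref{eq:P}--\eqref{eq:k} has a smooth solution on $[0,\infty)$, and there is a constant $M$ such that $0\les\bP_\tau\les MI$ for all $\tau$. Problem {\rm(MFLQ)}$^T$ has value $V_T(x)$, and its unique optimal pair is given by the feedback $u_T(t)=\alpha_{T-t}(X_T(t))$.
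\end{lemma}

\begin{proof}
Equation \eqref{eq:P} is an autonomous equation for $(P,\Pi)$, smooth on the open set $\{\cR>0\}$. Let $[0,\tau^*)$ be its maximal interval of existence there. Equation \eqref{eq:p} is affine in $p$, so $p$ and $\kappa$ exist on the same interval. For $0\les T-s<\tau^*$, integrating $\frac d{dt}V_{T-t}(X(t))$ along \eqref{eq:state2} and using \eqref{eq:HJ} gives
\begin{equation}\label{eq:verification}
\int_s^TF(X,u)\,dt=V_{T-s}(X(s))+\int_s^T\|u-\alpha_{T-t}(X)\|_{\cR_{T-t}}^2dt .
\end{equation}
Apply this in the homogeneous case with $s=1$, so that random initial states are available:
\begin{equation}\label{eq:min}
\ip{\bP_\tau\xi}\xi=\min_u\int_1^{1+\tau}\ell(X,u)\,dt\ges0,\qquad X(1)=\xi\in L^2(\mathcal F_1;\R^n).
\end{equation}
For an upper bound, take $u=[\Gamma,\wh\Gamma]X$ and write the resulting equation as $dX=[A_1,\wh A_1]X\,dt+[C_1,\wh C_1]X\,dW$. By the Lyapunov criterion and scaling, choose first $N>0$ and then $\wh N>0$ with
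$$NA_1+A_1^\top N+C_1^\top NC_1\les-I,\qquad
\wh N\wh A_1+\wh A_1^\top\wh N+\wh C_1^\top N\wh C_1\les-I .$$
For $\bN=[N,\wh N]$, formula \eqref{eq:ito} gives $\frac d{dt}\ip{\bN X}X\les-\|X\|^2$. Hence $\int_1^\infty\|X\|^2dt\les\ip{\bN\xi}\xi$, and the minimum in \eqref{eq:min} is at most $M\|\xi\|^2$ with $M$ independent of $\tau$.

Taking $\xi=W(1)y$ and $\xi=y$, with $y\in\R^n$, we obtain $0\les\bP_\tau\les MI$. These inequalities define a compact subset of $\{\cR>0\}$, so $\tau^*=\infty$. The last assertion follows from \eqref{eq:verification} with $s=0$.
\end{proof}

In particular, $\cR_\tau\ges\delta I$, $\|\bT_\tau\|\les K$ and $|\theta_\tau|\les K(1+|p_\tau|)$. Every long-time estimate on a trajectory below is an instance of the next lemma.

\begin{lemma}\label{l:stability}
Assume {\rm(H1)--(H2)}. There are $K,\lambda>0$ with the following property. Let $0\les s\les T$, let $g,h$ be progressively measurable and square integrable on $[s,T]$, and let $Z$ solve
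\begin{equation}\label{eq:Z}
dZ=\big\{(\bA+\bB\bT_{T-t})Z+g\big\}dt+\big\{(\bC+\bD\bT_{T-t})Z+h\big\}dW
\end{equation}
with $Z(s)\in L^2(\mathcal F_s;\R^n)$. Then, for $t\in[s,T]$,
\begin{equation}\label{eq:stability}
\|Z(t)\|^2\les Ke^{-\lambda(t-s)}\|Z(s)\|^2+K\int_s^te^{-\lambda(t-\rho)}\big(\|g(\rho)\|^2+\|h(\rho)\|^2\big)d\rho .
\end{equation}
The same holds if $\bT$ is formed from any other solution of \eqref{eq:P} with $0\les\bP\les MI$.
\end{lemma}

\begin{proof}
Let $\varphi(t)=\ip{\bP_{T-t}Z(t)}{Z(t)}+\varepsilon\|Z(t)\|^2$, and compute $\varphi'$ by \eqref{eq:ito}. We drop the subscript $T-t$. By the homogeneous case of \eqref{eq:HJ}, the terms free of $g$, $h$ and $\varepsilon$ add up to $-\ell(Z,\bT Z)$. Thus
\begin{align*}
\varphi'={}&-\ell(Z,\bT Z)+\varepsilon\big\{2\ip Z{(\bA+\bB\bT)Z}+\|(\bC+\bD\bT)Z\|^2\big\}\\
&+2\ip{(\bP+\varepsilon I)Z}g+\ip{(P+\varepsilon I)h}{2(\bC+\bD\bT)Z+h}.
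\end{align*}
Since $\bT$ is bounded, we can fix $\varepsilon>0$, depending only on the coefficients, so that the first line is at most $-\frac\delta2\|Z\|^2$. By Young's inequality, the second line is at most $\frac\delta4\|Z\|^2+K(\|g\|^2+\|h\|^2)$. Also $\varepsilon\|Z\|^2\les\varphi\les(M+\varepsilon)\|Z\|^2$. With $\lambda=\delta/(4(M+\varepsilon))$ we obtain
$$\varphi'\les-\lambda\varphi+K\big(\|g\|^2+\|h\|^2\big),$$
and \eqref{eq:stability} follows by integration. The initial value of $\bP$ was not used.
\end{proof}

We keep this value of $\lambda$ for the rest of the paper.

\section{Ergodic control problem}\label{s:ergodic}

\subsection{Convergence of the feedback and the Bellman equation}

We now combine Lemma \ref{l:stability} with conservation of the Hamiltonian.

\begin{lemma}\label{l:limit}
Assume {\rm(H1)--(H2)}. There are $\bP_\infty$, $p_\infty$ and $c_0$ such that
\begin{equation}\label{eq:rate}
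\|\bP_\tau-\bP_\infty\|+|p_\tau-p_\infty|+|\dot\kappa_\tau-c_0|\les Ke^{-\lambda\tau/2},\qquad\tau\ges0,
\end{equation}
and $\bP_\infty$ is a constant solution of \eqref{eq:P} with $0\les\bP_\infty\les MI$. Put $V_\infty(\xi)=\ip{\bP_\infty\xi}\xi+2\ip{p_\infty}\xi$, and define $\cR_\infty,\bT_\infty,\theta_\infty,\alpha_\infty$ from it as in \eqref{eq:feedback}. Then, for all $\tau$, $\xi$ and $v$,
\begin{gather}
\|\alpha_\tau(\xi)-\alpha_\infty(\xi)\|^2\les Ke^{-\lambda\tau}(1+\|\xi\|^2),\label{eq:alpha}\\
F(\xi,v)+\cL V_\infty(\xi,v)=c_0+\|v-\alpha_\infty(\xi)\|_{\cR_\infty}^2 .\label{eq:Bellman}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: conservation.} Differentiate \eqref{eq:HJ} in $\tau$ with $(\xi,v)$ fixed, and then put $v=\alpha_\tau(\xi)$. The derivative of the square vanishes there, so
$$\cL\dot V_\tau(\xi,\alpha_\tau(\xi))=\ddot V_\tau(\xi).$$
Fix $\tau\ges0$ and let $T=1+\tau$. For $\xi\in L^2(\mathcal F_1;\R^n)$, let $X^\xi$ solve \eqref{eq:state2} on $[1,T]$ with $X^\xi(1)=\xi$ and $u(t)=\alpha_{T-t}(X^\xi(t))$. The identity above says that $\frac d{dt}\dot V_{T-t}(X^\xi(t))=0$. Therefore
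\begin{equation}\label{eq:conservation}
\dot V_\tau(\xi)=\dot V_0(X^\xi(T)).
\end{equation}

\emph{Step 2: decay.} Let $\|\xi\|\les1$ and $\mu(\tau)=1+\max_{\rho\les\tau}|p_\rho|$. The process $X^\xi-X^0$ solves \eqref{eq:Z} with $g=h=0$. The process $X^0$ solves it with $g=\bB\theta_{T-t}+b$ and $h=\bD\theta_{T-t}+\sigma$. By Lemma \ref{l:stability},
$$\|X^\xi(T)-X^0(T)\|\les Ke^{-\lambda\tau/2},\qquad\|X^0(T)\|\les K\mu(\tau).$$
Since $\dot V_0$ is a fixed quadratic functional, \eqref{eq:conservation} gives
$$\big|\ip{\dot\bP_\tau\xi}\xi+2\ip{\dot p_\tau}\xi\big|
=\big|\dot V_0(X^\xi(T))-\dot V_0(X^0(T))\big|\les K\mu(\tau)e^{-\lambda\tau/2}.$$
Taking $\xi=W(1)y$ and $\xi=\pm y$ for unit vectors $y\in\R^n$, we obtain
\begin{equation}\label{eq:derivative}
\|\dot\bP_\tau\|+|\dot p_\tau|\les K\mu(\tau)e^{-\lambda\tau/2}.
\end{equation}
In particular $\mu(\tau)\les1+K\int_0^\tau e^{-\lambda\rho/2}\mu(\rho)\,d\rho$, so $\mu\les e^{2K/\lambda}$ by Gr\"onwall's inequality.

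\emph{Step 3: the limit.} By \eqref{eq:derivative}, $(\bP_\tau,p_\tau)$ converges, with error at most $Ke^{-\lambda\tau/2}$. It stays in a compact convex set $\{0\les\bP\les MI,\ |p|\les K\}$. On this set $\bT$, $\theta$ and the right-hand sides of \eqref{eq:P}--\eqref{eq:k} are smooth, hence Lipschitz, functions of $(\bP,p)$. This gives \eqref{eq:rate} and \eqref{eq:alpha}. Finally, $\dot\bP_\tau\to0$ and $\dot V_\tau(\xi)\to c_0$. Letting $\tau\to\infty$ in \eqref{eq:P} and \eqref{eq:HJ} proves the remaining assertions.
\end{proof}

\subsection{Verification theorem}

Let $(\bar X,\bar u)$ solve \eqref{eq:state2} with $\bar X(0)=\bar x$ and $\bar u(t)=\alpha_\infty(\bar X(t))$. Lemma \ref{l:stability} applies to the constant solution $\bP_\infty$, that is, with $\bT_\infty$ in place of $\bT_{T-t}$. We use this version throughout the subsection. With $g=\bB\theta_\infty+b$ and $h=\bD\theta_\infty+\sigma$, it gives
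\begin{equation}\label{eq:moment}
\|\bar X(t)\|^2\les K(1+|\bar x|^2),\qquad t\ges0 .
\end{equation}

\begin{theorem}\label{t:ergodic}
Assume {\rm(H1)--(H2)}. Then $c=c_0$, and $(\bar X,\bar u)$ is the unique optimal pair of Problem {\rm(EC)}.
\end{theorem}

\begin{proof}
\emph{Admissibility.} Once its mean is known, $\bar X$ solves an affine stochastic differential equation with continuous deterministic coefficients. Its fourth moments are therefore locally bounded in time. So are those of $\bar u$, and of the state driven by $\bar u$ from any initial point.

For $s\ges0$, let $X'$ be the state generated by the feedback $\alpha_\infty$ from $X'(s)=\bar x$, and put $u'=\alpha_\infty(X')$. By time homogeneity, $(X',u')(s+t)$ has the law of $(\bar X,\bar u)(t)$. Lemma \ref{l:stability} with $g=h=0$, together with \eqref{eq:moment}, gives
$$\|(\bar X,\bar u)(s+t)-(X',u')(s+t)\|^2\les K(1+|\bar x|^2)e^{-\lambda t}.$$
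The laws of $(\bar X(t),\bar u(t))$ are thus Cauchy in the complete $2$-Wasserstein space, and $\bar u\in\sU$.

\emph{Optimality.} Let $u\in\sU$ have state $X$, and put $w=u-\alpha_\infty(X)$. Integrating \eqref{eq:Bellman} gives
\begin{equation}\label{eq:ergodic}
J_T(\bar x;u)-c_0T=V_\infty(\bar x)-V_\infty(X(T))+\int_0^T\|w\|_{\cR_\infty}^2dt .
\end{equation}
The first two moments of $X(T)$ converge, so $V_\infty(X(T))$ has a finite limit. Since $w=0$ for $u=\bar u$, it follows that $c=c_0$ and that $\bar u$ attains $c$.

If $\int_0^\infty\|w\|^2dt=\infty$, then \eqref{eq:ergodic} tends to $+\infty$. Otherwise, Lemma \ref{l:stability} with $g=\bB w$ and $h=\bD w$, and dominated convergence, give
$$\|X(T)-\bar X(T)\|^2\les K\int_0^Te^{-\lambda(T-t)}\|w(t)\|^2dt\longrightarrow0 .$$
Then $V_\infty(X(T))$ and $V_\infty(\bar X(T))$ have the same limit. So the limit of \eqref{eq:ergodic} exceeds its value for $\bar u$ by exactly $\int_0^\infty\|w\|_{\cR_\infty}^2dt$. Hence $u$ attains $U(\bar x)$ if and only if $w=0$ almost everywhere, that is, if and only if $(X,u)=(\bar X,\bar u)$.
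\end{proof}

\section{Turnpike properties}\label{s:turnpike}

The following statement contains \cite[Theorem 4.2]{BJ}.

\begin{theorem}\label{t:turnpike}
Assume {\rm(H1)--(H2)}. There are $K,\lambda>0$, depending only on the coefficients in \eqref{eq:state}--\eqref{eq:cost}, with the following property. For $T>0$ and $x,\bar x\in\R^n$, let $(X_T,u_T)$ be the optimal pair of Problem {\rm(MFLQ)}$^T$ from $x$, and let $(\bar X,\bar u)$ be that of Problem {\rm(EC)} from $\bar x$. Then, for every $t\in[0,T]$,
$$\E\big[|X_T(t)-\bar X(t)|^2+|u_T(t)-\bar u(t)|^2\big]
\les K\big(|x-\bar x|^2e^{-\lambda t}+(1+|\bar x|^2)e^{-\lambda(T-t)}\big).$$
\end{theorem}

\begin{proof}
Put $Z=X_T-\bar X$ and $w(t)=\alpha_{T-t}(\bar X(t))-\alpha_\infty(\bar X(t))$. Lemma \ref{l:finite} and Theorem \ref{t:ergodic}, together with \eqref{eq:alpha} and \eqref{eq:moment}, give
\begin{equation}\label{eq:control}
u_T(t)-\bar u(t)=\bT_{T-t}Z(t)+w(t),\qquad\|w(t)\|^2\les K(1+|\bar x|^2)e^{-\lambda(T-t)} .
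\end{equation}
Thus $Z$ solves \eqref{eq:Z} with $g=\bB w$ and $h=\bD w$. By Lemma \ref{l:stability},
$$\|Z(t)\|^2\les K|x-\bar x|^2e^{-\lambda t}+K(1+|\bar x|^2)\int_0^te^{-\lambda(t-\rho)}e^{-\lambda(T-\rho)}d\rho .$$
The integral is at most $e^{-\lambda(T-t)}/(2\lambda)$, which proves the estimate for the states. The estimate for the controls follows from \eqref{eq:control} and the boundedness of $\bT_{T-t}$.
\end{proof}

\begin{remark}
Under (H1)--(H2), the turnpike property of the value function \cite[Lemma 4.4]{BJ} also follows. With $\kappa^*=\int_0^\infty(\dot\kappa_\tau-c_0)\,d\tau$, estimate \eqref{eq:rate} gives
$$|V_T(x)-c_0T-V_\infty(x)-\kappa^*|\les K(1+|x|^2)e^{-\lambda T/2}.$$
In particular $V_T(x)/T\to c_0$. For $\bar x=x$, comparison with \eqref{eq:ergodic} and \eqref{eq:moment} yields $0\les J_T(x;\bar u)-V_T(x)\les K(1+|x|^2)$.
\end{remark}

\begin{thebibliography}{99}

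\bibitem{BCJ} E.~Bayraktar, Z.~Cao and J.~Jian. Long-time behavior and turnpike properties of linear-quadratic graphon mean field control problems. arXiv:2607.18000, 2026.

\bibitem{BJ} E.~Bayraktar and J.~Jian. Ergodicity and turnpike properties of linear-quadratic mean field control problems. arXiv:2502.08935, 2025.

\bibitem{BJ2} E.~Bayraktar and J.~Jian. Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise. arXiv:2601.07815, 2026.

\bibitem{GMTT} G.~Grimm, M.~J. Messina, S.~E. Tuna and A.~R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. \emph{IEEE Trans. Automat. Control}, 50:546--558, 2005.

\bibitem{HLWX} Y.~Hu, Z.~Li, H.~Wang and J.~Xiong. Turnpike properties for exploratory stochastic linear-quadratic optimal control with indefinite cost functionals. arXiv:2610.41139, 2026.

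\bibitem{HLY} J.~Huang, X.~Li and J.~Yong. A linear-quadratic optimal control problem for mean-field stochastic differential equations in infinite horizon. \emph{Math. Control Relat. Fields}, 5:97--139, 2015.

\bibitem{JJSY} J.~Jian, S.~Jin, Q.~Song and J.~Yong. Long-time behaviors of stochastic linear-quadratic optimal control problems. arXiv:2409.11633, 2024.

\bibitem{K} T.~Kailath. Some new algorithms for recursive estimation in constant linear systems. \emph{IEEE Trans. Inform. Theory}, 19:750--760, 1973.

\bibitem{MRW} H.~Mei, S.~Rachev and R.~Wang. Turnpike property of mean-field linear-quadratic optimal control problems in infinite-horizon with regime switching. arXiv:2511.01731, 2025.

\bibitem{MWY} H.~Mei, R.~Wang and J.~Yong. Turnpike property of stochastic linear-quadratic optimal control problems in large horizons with regime switching I: Homogeneous cases. arXiv:2506.09337, 2025.

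\bibitem{PZ} A.~Porretta and E.~Zuazua. Long time versus steady state optimal control. \emph{SIAM J. Control Optim.}, 51:4242--4273, 2013.

\bibitem{SWY} J.~Sun, H.~Wang and J.~Yong. Turnpike properties for stochastic linear-quadratic optimal control problems. \emph{Chinese Ann. Math. Ser. B}, 43:999--1022, 2022.

\bibitem{SYbook} J.~Sun and J.~Yong. \emph{Stochastic Linear-Quadratic Optimal Control Theory: Open-Loop and Closed-Loop Solutions}. Springer, 2020.

\bibitem{SY} J.~Sun and J.~Yong. Turnpike properties for mean-field linear-quadratic optimal control problems. \emph{SIAM J. Control Optim.}, 62:752--775, 2024. arXiv:2209.11466.

\bibitem{SYZ} J.~Sun, L.~Yuan and J.~Zhang. Periodic exponential turnpike phenomenon in mean-field stochastic linear-quadratic optimal control. arXiv:2407.17926, 2024.

\bibitem{TZ} E.~Tr\'elat and E.~Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. \emph{J. Differential Equations}, 258:81--114, 2015.

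\bibitem{Y} J.~Yong. Linear-quadratic optimal control problems for mean-field stochastic differential equations. \emph{SIAM J. Control Optim.}, 51:2809--2838, 2013.

\end{thebibliography}

\end{document}
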